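# Additive Importance Weights: A Simple Proof of the Guarantee for Trajectory Bellman Residual Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory Bellman Residual Minimization (TBRM) learns a KL-regularized policy from off-policy trajectories that carry only outcome rewards. Yuan et al. (2025) proved that it needs only state-action coverage, although its loss is defined on whole trajectories. We give a short, self-contained proof of their theorem with the same rate and explicit constants. The proof replaces the usual product of importance ratios by a signed sum. This weight changes measure exactly for every additive function of the trajectory. The weight is itself additive, so the same identity also gives its second moment. No performance difference lemma, martingale variance decomposition, or Freedman inequality is needed. The argument also identifies the best constant in the change-of-trajectory-measure inequality.

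## 1 Introduction

In reinforcement learning (RL) for language models, a reward is often available only for a complete response. TBRM (Yuan et al., 2025) accommodates such feedback by reading logits as $Q$-values, adding the Bellman residuals along a trajectory, and minimizing the square of the total.

The difficulty in analyzing this method is distribution shift. The loss controls the residual under a behavior policy $\mu$, whereas performance depends on its mean under the learned and optimal policies. Ordinary importance sampling connects these quantities in one line. However, its weight can have a second moment exponential in the horizon $H$, even when every state-action pair is well covered. Jia et al. (2025) and Yuan et al. (2025) avoid this cost by decomposing the function being averaged.

Our starting point is that the one-line argument works with a different weight. The residual is a sum of one-step terms, so the weight only has to reproduce one-step marginals, and it is allowed to be negative.

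### 1.1 Our Results

1. **An additive weight.** We give an explicit $W_\pi$ such that $\mathbb E_\pi[F]=\mathbb E_\mu[W_\pi F]$ for every additive $F$. Taking $F=W_\pi$ bounds its second moment (Lemma 1).
2. **The TBRM guarantee.** The main theorem of Yuan et al. (2025) follows from this identity, one application of Cauchy–Schwarz, and a union bound (Theorem 2). We retain arbitrary deterministic dynamics, random initial states, $\chi^2$-concentrability, parametric classes, and inexact optimization.
3. **The exact constant.** The same identity sharpens their change-of-trajectory-measure lemma to an equality (Corollary 3).

## 2 Preliminaries

This section recalls the setting of Yuan et al. (2025).

### 2.1 KL-Regularized Reinforcement Learning

Consider an MDP with disjoint state layers $\mathcal S_1,\dots,\mathcal S_H$, a finite action set $\mathcal A$, a reward function $r$, and an initial distribution $\rho$. Transitions are deterministic, except that Lemma 1 and Corollary 3 also allow stochastic transitions. All policies are Markov.

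We write $\mathbb E_\pi$ for expectation over a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ generated by $\pi$. The laws of $(s_h,a_h)$ and $s_h$ are denoted by $d_h^\pi$ and $\bar d_h^\pi$, and $\pi(\tau):=\prod_h\pi(a_h\mid s_h)$. We set $\chi^2(P\Vert Q):=\mathbb E_P[dP/dQ]-1$ if $P\ll Q$, and $+\infty$ otherwise.

Fix $\beta>0$ and a reference policy $\pi_{\rm ref}$ with full support. Let
$$
R_\beta(s,a):=\frac{r(s,a)}{\beta}+\log\pi_{\rm ref}(a\mid s),\qquad R_\beta(\tau):=\sum_{h=1}^H R_\beta(s_h,a_h).
$$
The KL-regularized objective is $J_\beta(\pi):=\beta\,\mathbb E_\pi[R_\beta(\tau)-\log\pi(\tau)]$.

### 2.2 Autoregressive Function Approximation

A parameter $\theta\in\Theta$ specifies logits $Q_\theta(s,a)$, and through them
$$
V_\theta(s):=\log\sum_{a}e^{Q_\theta(s,a)},\qquad \pi_\theta(a\mid s):=e^{Q_\theta(s,a)-V_\theta(s)}.
$$
All values at the terminal state $s_{H+1}$ are zero. The optimal soft $Q$-function is defined by the Bellman equation
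$$
Q^\star(s_h,a_h)=R_\beta(s_h,a_h)+V^\star(s_{h+1}),
$$
where $V^\star$ and the optimal policy $\pi^\star$ are obtained from $Q^\star$ by the same two formulas.

## 3 Trajectory Bellman Residual Minimization

The trajectory residual of $\theta$ is
$$
\begin{aligned}
f_\theta(\tau)&:=\sum_{h=1}^H\big[Q_\theta(s_h,a_h)-R_\beta(s_h,a_h)-V_\theta(s_{h+1})\big]\\
&\phantom{:}=V_\theta(s_1)+\log\pi_\theta(\tau)-R_\beta(\tau).
\end{aligned}\tag{1}
$$
Given a dataset $\mathcal D$ of $N$ trajectories, TBRM minimizes
$$
\mathcal L_{\mathcal D}(\theta):=\frac1N\sum_{\tau\in\mathcal D}f_\theta(\tau)^2 .
$$

### 3.1 Theoretical Analysis of TBRM

**Assumption 1 (Realizability).** Some $\theta^\star\in\Theta$ satisfies $Q_{\theta^\star}=Q^\star$.

**Assumption 2 (Bounded Lipschitz parametrization).** For some norm on $\mathbb R^d$, we have $\Theta\subseteq\{\theta:\|\theta\|\le R_\Theta\}$. There are $C_\Theta,L_\Theta>0$ such that, for all $\theta,\theta'\in\Theta$,
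$$
\|Q_\theta\|_\infty\le C_\Theta/\beta,\qquad \|Q_\theta-Q_{\theta'}\|_\infty\le L_\Theta\|\theta-\theta'\|.
$$

Yuan et al. phrase the last condition as a gradient bound, and their proof converts it to a Lipschitz bound. That conversion reads the gradient bound as holding along segments between parameters, in which case it implies the condition above. We do not need their bound on $\log\pi_{\rm ref}$.

**Motivation.** Substituting (1) into the definition of $J_\beta$ gives, for every policy $\pi$,
$$
J_\beta(\pi)/\beta=\mathbb E_{s_1\sim\rho}[V_\theta(s_1)]-\mathbb E_\pi[f_\theta]-\mathbb E_\pi\Big[\log\frac{\pi(\tau)}{\pi_\theta(\tau)}\Big].
$$
The last expectation is a KL divergence, so it is nonnegative and vanishes at $\pi=\pi_\theta$. Hence
$$
J_\beta(\pi^\star)-J_\beta(\pi_\theta)\le\beta\big(\mathbb E_{\pi_\theta}[f_\theta]-\mathbb E_{\pi^\star}[f_\theta]\big).\tag{2}
$$
We next express both expectations under $\mu$.

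**Change-of-trajectory-measure.** Fix a policy $\pi$ and define the density ratios
$$
w(s_h,a_h):=\frac{d_h^\pi(s_h,a_h)}{d_h^\mu(s_h,a_h)},\qquad w(s_h):=\frac{\bar d_h^\pi(s_h)}{\bar d_h^\mu(s_h)}.
$$
Here $0/0:=0$, and on general state spaces the ratios are Radon–Nikodym derivatives. When they are positive, the ordinary importance weight $\pi(\tau)/\mu(\tau)$ equals $\prod_{h=1}^H w(s_h,a_h)\big/\prod_{h=2}^H w(s_h)$. We replace the products by sums and the quotient by a difference:
$$
\boxed{\,W_\pi(\tau):=\sum_{h=1}^H w(s_h,a_h)-\sum_{h=2}^H w(s_h).\,}\tag{3}
$$
Call $F$ *additive* if $F(\tau)=\sum_{h=1}^H g_h(s_h,a_h)$, with each term square-integrable under $\mu$.

**Lemma 1 (Additive Importance Weight).** *Suppose $\chi^2(d_h^\pi\Vert d_h^\mu)<\infty$ for all $h$. Then every additive $F$ satisfies*
$$
\mathbb E_\mu[W_\pi F]=\mathbb E_\pi[F].\tag{4}
$$
*Moreover, $W_\pi$ is additive, and therefore*
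$$
\mathbb E_\mu[W_\pi^2]=\mathbb E_\pi[W_\pi]\le\sum_{h=1}^H\big(1+\chi^2(d_h^\pi\Vert d_h^\mu)\big).\tag{5}
$$

The proof, in Appendix A, cancels the terms of (3) in pairs.

The guarantee for TBRM uses the concentrability coefficient
$$
C_{\rm conc}(\mu):=1+\sup_{\theta\in\Theta}\max_{h\in[H]}\chi^2(d_h^{\pi_\theta}\Vert d_h^\mu).
$$

**Theorem 2 (Yuan et al., 2025, with explicit constants).** *Let Assumptions 1 and 2 hold, let $\mathcal D$ consist of $N$ independent trajectories from $\mu$, and fix $\delta\in(0,1)$. Put*
$$
\Lambda:=d\log\Big(1+\frac{\beta L_\Theta R_\Theta N}{C_\Theta}\Big)+\log\frac1\delta+3 .
$$
*With probability at least $1-\delta$, every $\widehat\theta\in\Theta$ with $\mathcal L_{\mathcal D}(\widehat\theta)-\inf_{\theta\in\Theta}\mathcal L_{\mathcal D}(\theta)\le\varepsilon_{\sf opt}$ satisfies*
$$
J_\beta(\pi^\star)-J_\beta(\pi_{\widehat\theta})\le\sqrt{8HC_{\rm conc}(\mu)\Big(\beta^2\varepsilon_{\sf opt}+\frac{16\,C_\Theta^2H^2\Lambda}{N}\Big)}.
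$$

Suppressing $C_\Theta$ and logarithms, as the original statement does, this is
$$
\widetilde O\Bigg(\sqrt{HC_{\rm conc}(\mu)\Big(\beta^2\varepsilon_{\sf opt}+\frac{H^2\dim(\Theta)}{|\mathcal D|}\Big)}\Bigg),\qquad \dim(\Theta)=d.
$$
The proof is in Appendix B.

## 4 Related Works

**Trajectory-level change of measure.** Jia et al. (2025) discovered that state-action coverage suffices to change measure for additive functions. Their bound on the squared mean has a factor $H^3$, and their proof controls prefixes and suffixes of trajectories. Yuan et al. (2025), the closest work, reduced this factor to $H$ and allowed $\chi^2$ coverage. Ren and Xie (2026) use an inequality of this kind to obtain sharp rates for offline RL with noisy outcome labels.

**KL-regularized RL.** The telescoping in (1) is path consistency (Nachum et al., 2017). Inequality (2) appears in Yuan et al. (2025), and deriving such bounds from trajectory log-likelihood ratios is also known; see the regret decomposition of Xie et al. (2024). Cao et al. (2026) prove a finite-class guarantee for a closely related variance objective. They combine a KL identity, a separate change-of-measure lemma, and a Bernstein-type bound. Hu et al. (2026) use a symmetrized KL identity for the trajectory balance loss of GFlowNets, with coverage measured on whole trajectories.

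**Marginal weights and projections.** The ratios $w$ come from marginalized importance sampling (Liu et al., 2018; Xie et al., 2019; Kallus and Uehara, 2020). There, each step's reward receives its own weight. We need one weight for the whole trajectory, since the loss controls only the total residual. When the steps are independent, (3) is the Hájek (1968) projection of the likelihood ratio, so $W_\pi$ is a Markov version of that classical construction. We are not aware of an earlier proof of the change-of-trajectory-measure lemma through (3)–(5), and that proof is our contribution. The concentration step is a standard Chernoff and covering argument (see, e.g., Wainwright, 2019).

## 5 Comparison with Related Proofs

The table lists what each part of the analysis requires.

| Step | Yuan et al. (2025) | This paper |
|---|---|---|
| Suboptimality | Soft performance difference lemma, an auxiliary reward, and a corollary | Expectation of (1) and $\mathrm{KL}\ge0$ |
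| Change of measure | Value function of the residual under $\mu$, martingale decomposition, expansion of its square, a $\chi^2$ inequality in each layer, and Cauchy–Schwarz across layers | The linear identity (4) and one Cauchy–Schwarz |
| Concentration | Freedman's inequality, differentiation of the residual, and a net | $e^{-z}\le1-z/2$ on $[0,1]$ and a net |

The main difference is in the second row. Known KL identities shorten the first step, but they leave the change of measure to be proved. Here that step needs no auxiliary value function and no expansion of a square. Identity (4) is linear in $F$, so it can be checked on a single term, and the quadratic estimate (5) is a special case of it.

This route also gives the best constant.

**Corollary 3.** *Under the hypothesis of Lemma 1,*
$$
\max_{F}\frac{(\mathbb E_\pi[F])^2}{\mathbb E_\mu[F^2]}=1+\sum_{h=1}^H\chi^2(d_h^\pi\Vert d_h^\mu)-\sum_{h=2}^H\chi^2(\bar d_h^\pi\Vert\bar d_h^\mu),
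$$
*where the maximum is over additive $F$ with $\mathbb E_\mu[F^2]>0$.*

*Proof.* By (4) and Cauchy–Schwarz, the ratio is at most $\mathbb E_\mu[W_\pi^2]=\mathbb E_\pi[W_\pi]$. Equality holds at $F=W_\pi$, which is nonzero because $\mathbb E_\mu[W_\pi]=1$. Taking $\mathbb E_\pi$ of (3) term by term gives the formula. ∎

Dropping the last sum recovers the constant of Yuan et al.

For an example, take one state per layer and two actions, with $\mu$ uniform and $\pi$ deterministic. The ordinary importance weight has second moment $2^H$, while $W_\pi$ has second moment $H+1$. At the other extreme, suppose $s_{h+1}=(s_h,a_h)$ records the entire history. Then (3) telescopes to the ordinary weight $w(s_H,a_H)$.

## 6 Conclusion

The TBRM guarantee follows from importance sampling with a signed additive weight. The weight corrects every additive function of the trajectory, including itself, and this explains why state-action coverage suffices. Since it does not depend on the residual, it applies equally to other losses built from additive trajectory errors.

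# Appendix

## A Proof of Lemma 1

The definitions of the ratios give
$$
\mathbb E_\mu[w(s_h,a_h)\mid s_h]=w(s_h),\qquad
\mathbb E_\mu[w(s_h,a_h)^2]=\mathbb E_\pi[w(s_h,a_h)]=1+\chi^2(d_h^\pi\Vert d_h^\mu).
$$
In particular, both kinds of ratio are square-integrable under $\mu$, so $W_\pi$ is additive.

By linearity, it suffices to prove (4) for a single term $F=g(s_k,a_k)$. Group the terms of $W_\pi$ around step $k$:
$$
W_\pi=\sum_{h<k}\big[w(s_h,a_h)-w(s_{h+1})\big]+w(s_k,a_k)+\sum_{h>k}\big[w(s_h,a_h)-w(s_h)\big].
$$
The middle term contributes $\mathbb E_\mu[w(s_k,a_k)F]=\mathbb E_\pi[F]$. Each bracket contributes zero:

- If $h>k$, condition on the trajectory up to $s_h$. Then $F$ is fixed and the bracket has mean zero.
- If $h<k$, the Markov property lets us replace $F$ by $u(s_{h+1}):=\mathbb E_\mu[F\mid s_{h+1}]$. Since $\pi$ and $\mu$ share the transition kernel,
$$
\mathbb E_\mu[w(s_h,a_h)\,u(s_{h+1})]=\mathbb E_\pi[u(s_{h+1})]=\mathbb E_\mu[w(s_{h+1})\,u(s_{h+1})].
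$$

This proves (4). For (5), take $F=W_\pi$ and use $W_\pi\le\sum_h w(s_h,a_h)$. ∎

## B Proof of Theorem 2

We may assume $C_{\rm conc}(\mu)<\infty$.

**Uniform convergence.** Every summand in (1) vanishes at $\theta^\star$, by the Bellman equation. Each summand is also $2$-Lipschitz in $Q_\theta$ for the supremum norm, because log-sum-exp is $1$-Lipschitz. Each is therefore bounded by $4C_\Theta/\beta$, and
$$
|f_\theta|\le B:=4HC_\Theta/\beta,\qquad |f_\theta-f_{\theta'}|\le2HL_\Theta\|\theta-\theta'\|.
$$

Let $\Theta_0$ be a maximal $\alpha$-separated subset of $\Theta$, where $\alpha:=B/(2HL_\Theta N)$. The open balls of radius $\alpha/2$ around its points are disjoint and lie in a ball of radius $R_\Theta+\alpha/2$. Comparing volumes gives
$$
|\Theta_0|\le(1+2R_\Theta/\alpha)^d=(1+\beta L_\Theta R_\Theta N/C_\Theta)^d .
$$

Any random variable $Z\in[0,1]$ satisfies $\mathbb E[e^{-Z}]\le1-\mathbb E[Z]/2\le e^{-\mathbb E[Z]/2}$. Applying this to $Z=f_\theta(\tau)^2/B^2$ for each of the $N$ independent trajectories yields
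$$
\mathbb E\exp\Big(\frac{N}{2B^2}\big(\mathbb E_\mu[f_\theta^2]-2\mathcal L_{\mathcal D}(\theta)\big)\Big)\le1 .
$$
By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$
\mathbb E_\mu[f_\theta^2]-2\mathcal L_{\mathcal D}(\theta)\le\frac{2B^2}{N}\log\frac{|\Theta_0|}{\delta}\qquad\text{for all }\theta\in\Theta_0 .
$$

Every $\theta\in\Theta$ is within $\alpha$ of a point of $\Theta_0$. Moving to that point changes $f_\theta$ by at most $B/N$ and $f_\theta^2$ by at most $2B^2/N$, so it changes the left side by at most $6B^2/N$. On the same event,
$$
\mathbb E_\mu[f_\theta^2]\le2\mathcal L_{\mathcal D}(\theta)+\frac{2B^2\Lambda}{N}\qquad\text{for all }\theta\in\Theta.\tag{6}
$$

**Bounding the sub-optimality.** Transitions are deterministic, so the bounded summands in (1) depend only on $(s_h,a_h)$, and $f_\theta$ is additive. Lemma 1 applies to both $\pi_\theta$ and $\pi^\star=\pi_{\theta^\star}$, and each weight has second moment at most $HC_{\rm conc}(\mu)$. By (2), (4), and Cauchy–Schwarz, every $\theta\in\Theta$ satisfies
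$$
J_\beta(\pi^\star)-J_\beta(\pi_\theta)\le\beta\,\mathbb E_\mu\big[(W_{\pi_\theta}-W_{\pi^\star})f_\theta\big]\le2\beta\sqrt{HC_{\rm conc}(\mu)\,\mathbb E_\mu[f_\theta^2]}.\tag{7}
$$
Finally, $\mathcal L_{\mathcal D}(\theta^\star)=0$, so $\mathcal L_{\mathcal D}(\widehat\theta)\le\varepsilon_{\sf opt}$. Substituting (6) into (7) at $\theta=\widehat\theta$, with $\beta^2B^2=16C_\Theta^2H^2$, proves the theorem. ∎
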